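# OPTIMAL ORACLE COMPLEXITY OF CONTINUAL FINITE-SUM MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of maintaining an approximate saddle point of every prefix average of a stream $f_1,\dots,f_n$, whose members are $L$-smooth, $G$-Lipschitz and $\mu$-strongly-convex-strongly-concave. Write $\kappa=L/\mu$ and $K=G/\sqrt{\mu\epsilon}$. The best known continual method needs $\tilde O(\kappa K+n\kappa^2+n(\kappa K)^{2/3})$ incremental first-order oracle calls. We give a method that needs $O(\sqrt n\,\kappa K)$ calls, with sharper bounds for short and for long streams, and that controls the duality gap as well as the distance to the saddle point. We also prove a lower bound for arbitrary randomized algorithms. For every $n$, every $\kappa\ge2$ and every $K\ge\max\{\kappa^2,10^8\}$, the two bounds agree up to an absolute constant, logarithms included. For general convex-concave components, we show that the optimal dependence on $n$ and $\epsilon$ is $\Theta(\min\{n^{3/2}\epsilon^{-1},\sqrt n\,\epsilon^{-2},\epsilon^{-3}\log(2+n\epsilon^2)\})$.

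## 1 INTRODUCTION

Robust and adversarial learning models are often trained by solving

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1n\sum_{j=1}^nf_j(x,y)\tag{1}$$

over convex compact sets. When the components arrive one at a time, a solution is needed after every arrival. At stage $i\in[n]$, the learner has access only to $f_1,\dots,f_i$ and must approximately solve

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g_i(x,y):=\frac1i\sum_{j=1}^if_j(x,y).\tag{2}$$

Anonymous (n.d.) posed this problem for $L$-smooth, $G$-Lipschitz and $\mu$-strongly-convex-strongly-concave (SCSC) components. The output $\hat z_i$ must satisfy $\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le\epsilon$, where $z_i^*$ is the saddle point of $g_i$. We use the parameters

$$\kappa=\frac L\mu,\qquad K=\frac{G}{\sqrt{\mu\epsilon}},\qquad n_0=\min\{K,(\kappa K)^{2/3}\}.$$

Restarting a variance-reduced solver at every stage costs $\tilde O(n^2+n^{3/2}\kappa)$ incremental first-order oracle (IFO) calls. The CSVRE method of Anonymous (n.d.) costs $\tilde O(\kappa K+n\kappa^2+n(\kappa K)^{2/3})$, whose last term scales as $n\epsilon^{-1/3}$. That work leaves open the gap between this rate and a lower bound of the form $n\epsilon^{-1/4}$. It gives no lower bound in terms of $\kappa$.

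We show that the complexity of Problem (2) is governed by

$$\Phi(n,\kappa,K)=\begin{cases}\dfrac{n^2\log(2K/n)}{\log(1+\sqrt n/\kappa)},&n\le n_0,\\[2mm] \sqrt n\,\kappa K,&n_0<n\le K^2,\\[1mm] \kappa K^2\log(2n/K^2),&n>K^2.\end{cases}\tag{3}$$

Our continual recursive extragradient method (CREG) uses $O(\Phi)$ calls. This is never of larger order than the CSVRE bound, and the cost is always

$$O\!\left(\frac{\sqrt n\,LG}{\mu^{3/2}\epsilon^{1/2}}\right).$$

At the statistical accuracy $\epsilon=G^2/(\mu n)$, for example, the cost falls from $\tilde O(n\kappa^2+n^{4/3}\kappa^{2/3})$ to $O(n\kappa)$.

Conversely, every randomized algorithm needs $\Omega(\Phi)$ calls when $2\le\kappa\le K$, $K\ge10^8$, and either $n\ge\kappa$ or $K\ge\kappa^2$. In particular, $1/3$ is the best exponent $a$ in a bound $O(n\epsilon^{-a})$, which answers the open question. The same arguments settle the dependence on $n$ and $\epsilon$ in the convex-concave setting. Tables 1 and 2 summarize the results.

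**Table 1:** IFO complexity for SCSC components.

| Method | IFO complexity | Reference |
|---|---|---|
| L-SVRE at every stage | $\tilde O(n^2+n^{3/2}\kappa)$ | Alacaoglu & Malitsky (2022) |
| CSVRG | $\tilde O(\kappa^2K+n\kappa^2+n(\kappa K)^{2/3})$ | Anonymous (n.d.) |
| CSVRE | $\tilde O(\kappa K+n\kappa^2+n(\kappa K)^{2/3})$ | Anonymous (n.d.) |
| CREG | $O(\Phi)$, and always $O(\sqrt n\,\kappa K)$ | Corollary 5.5 |
| Lower bound | $\Omega(\Phi)$ in the range above | Corollary 5.7 |

**Table 2:** IFO complexity for convex-concave components, with $L$, $G$ and the diameter fixed.

| Method | IFO complexity | Reference |
|---|---|---|
| L-SVRE at every stage | $O(n^2+n^{3/2}\epsilon^{-1})$ | Alacaoglu & Malitsky (2022) |
| CSVRE | $\tilde O(\epsilon^{-3}+n\epsilon^{-2})$ | Anonymous (n.d.) |
| Optimal rate | $\Theta(\min\{n^{3/2}\epsilon^{-1},\sqrt n\,\epsilon^{-2},\epsilon^{-3}\log(2+n\epsilon^2)\})$ | Theorem 6.2 |

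**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes CREG. Section 5 states the upper and lower bounds, Section 6 treats convex-concave components, and Section 7 lists what remains open. The appendix contains the proofs.

## 2 RELATED WORK

### 2.1 CONTINUAL/INCREMENTAL LEARNING

Mavrothalassitis et al. (2024) introduced continual finite-sum minimization. They obtained the rate $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ by computing full gradients only at a sparse set of stages. They also showed that no method in a linear-span class has complexity $O(n\epsilon^{-a})$ with $a<1/4$. That statement concerns bounds valid for all pairs $(n,\epsilon)$, so it is compatible with (3). From their work we take the observation that prefix solutions move slowly enough for stages to be skipped. Our sampling mode is a minimax version of their sparse SGD baseline.

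The closest work is Anonymous (n.d.), which extends sparse full gradients to minimax problems and adds an extragradient step. We use the same assumptions.

### 2.2 FINITE-SUM MINIMAX OPTIMIZATION

Palaniappan & Bach (2016) brought variance reduction to Problem (1). Alacaoglu & Malitsky (2022) obtained the rate $O((n+\sqrt n\kappa)\log(1/\epsilon))$, and our inner solver is a variant of their double-loop method. Recursive gradient estimators are due to Nguyen et al. (2017) and Fang et al. (2018). For a fixed finite sum, Zhou (2026) carries such an estimator through a sequence of regularized monotone problems and treats its error as a constant shift of the operator. We use the same device along a growing sum.

Han et al. (2024) prove the lower bound $\Omega((n+\sqrt n\kappa)\log(1/\epsilon))$ for (1) under average smoothness and a span-type restriction on the algorithm. We need instances in which each component is smooth, Lipschitz and SCSC. For nonconvex problems, lower bounds under individual smoothness were given by Peng et al. (2026a) and, through a branching construction, by Wu et al. (2026).

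Our proof also draws on bilinear chains with geometrically decaying solutions (Zhang et al., 2022), and on random rotations combined with flat regions (Woodworth & Srebro, 2016; Carmon et al., 2020). Peng et al. (2026b) flatten a cross term near the origin in a nonconvex setting. To preserve convexity and concavity, we do this with a logarithmic cutoff, a classical tool of analysis.

## 3 NOTATIONS AND ASSUMPTIONS

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $z=(x,y)$, and let $\Pi$ be the Euclidean projection onto $\mathcal Z$. The *operator* of a function $\phi$ is $(\nabla_x\phi,-\nabla_y\phi)$. We write $h_j$ for the operator of $f_j$, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 3.1.** The sets $\mathcal X,\mathcal Y$ are convex and compact. Each $f_j$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Each $h_j$ is $L$-Lipschitz, and $\|h_j\|\le G$ on $\mathcal Z$.

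The last condition is $G$-Lipschitz continuity of $f_j$ on $\mathcal Z$, with gradients taken within the affine hull of $\mathcal Z$.

**Definition 3.2.** At stage $i$, an IFO call chooses $j\le i$ and $z\in\mathcal Z$, and receives $f_j(z)$ and $h_j(z)$. An algorithm is any randomized rule that makes such calls and outputs $\hat z_i\in\mathcal Z$ before stage $i+1$. It may know the sets and all parameters, and its memory and computation are unrestricted. Complexity is the worst-case expected number of calls, over all dimensions.

**Definition 3.3.** The duality gap is $\operatorname{Gap}_\phi(z)=\max_{y'\in\mathcal Y}\phi(x,y')-\min_{x'\in\mathcal X}\phi(x',y)$. We consider two criteria, each required at every stage:

$$\text{(D)}\quad\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le\epsilon,\qquad\qquad\text{(G)}\quad\mathbb E[\operatorname{Gap}_{g_i}(\hat z_i)]\le\epsilon/2.$$

Criterion (G) implies (D), by (9) below. We prove upper bounds for (G) and lower bounds for (D).

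**Normalization.** When $\mu>0$, replace $f_j(z)$ by $\epsilon^{-1}f_j(\sqrt{\epsilon/\mu}\,z)$. This gives $\mu=\epsilon=1$, $L=\kappa$ and $G=K$, and we use these units unless stated otherwise. For a 1-SCSC function $\phi$, let $z_\phi$ be its saddle point and set

$$\mathcal E_\phi(z)=\sqrt{2\operatorname{Gap}_\phi(z)}.$$

Criterion (G) becomes $\|\mathcal E_{g_i}(\hat z_i)\|_{\rm rms}\le1$. By (9), every point satisfies it if $K<1$, so we assume $K\ge1$.

## 4 METHODOLOGY

### 4.1 THE ALGORITHM

CSVRE keeps its snapshot fixed between full gradient evaluations, so each stage must average out noise proportional to the distance from an old snapshot. CREG moves the snapshot after every solve and updates its operator value from sampled differences.

We first make time continuous. For real $t\ge1$, define

$$g_t=\frac1t\int_0^tf_{\lceil r\rceil}\,dr.$$

Let $H_t$ be the operator of $g_t$, and write $\mathcal E_t=\mathcal E_{g_t}$. The function $g_t$ agrees with (2) at integers and is accessible at stage $\lceil t\rceil$. Let $\mathcal D(a,b)$ be the law of $\lceil r\rceil$ for $r$ uniform on $(a,b]$.

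Time is divided into epochs $(m,2m]$ for $m=1,2,4,\dots$. In each epoch we put

$$N=\min\{m,K^2\},\qquad\rho=1+2K/m,\qquad\bar S=\lceil4K\rceil.$$

An epoch runs in one of the three modes of Section 4.2. The cost of each mode is a deterministic function of $(m,\kappa,K)$.

> **Algorithm 1: CREG**
>
> 1. Compute $\hat z_1$ from any point of $\mathcal Z$ by one update at time $1$, with $m=1$, in the cheaper of the restart and sampling modes.
> 2. For $m=1,2,4,\dots$:
>    - Choose the cheapest available mode. Let $S$ be its grid size, and let $t_s=m(1+s/S)$ for $0\le s\le S$.
>    - Set $w_0=\hat z_m$.
>    - For $s=1,\dots,S$, compute $w_s$ at stage $\lceil t_s\rceil$ by one update at time $t_s$.
>    - At each stage $i\in(m,2m]$, output $\hat z_i=w_s$ for the largest $s$ with $t_s\le i$.

### 4.2 RECURSIVE ESTIMATION WITH EXTRAGRADIENT

The inner solver takes a snapshot $w$ and an estimate $v$ of $H_t(w)$.

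> **Algorithm 2: VREG$(t,w,v,J,T)$**
>
> 1. Set $\gamma=1/(2\kappa\sqrt T)$ and $z=w$.
> 2. Perform $J$ passes. In each pass:
>    - Unless it is the first pass, set $v=H_t(w)$.
>    - Perform $T$ steps, each with a fresh $j\sim\mathcal D(0,t)$:
>      $$\bar z=(1-\tfrac1T)z+\tfrac1Tw,\qquad z'=\Pi(\bar z-\gamma v),\qquad z\leftarrow\Pi\big(\bar z-\gamma[v+h_j(z')-h_j(w)]\big).$$
>    - Replace $w$ by the mean of the $T$ points $z$ at which these steps began.
> 3. Return the mean of all $JT$ midpoints $z'$.

**Tracking mode.** This mode is available when $\kappa^2\le N$. Set

$$S=\bar S,\qquad\tau=\lfloor\sqrt N/\kappa\rfloor,\qquad b=\lceil128\kappa\sqrt N\rceil.$$

Update $s$ first forms an estimate $v_s$ of $H_{t_s}(w_{s-1})$.

- If $\tau$ divides $s-1$, the estimate is *refreshed*. It is computed exactly when $m\le K^2$. Otherwise it is the mean of $\lceil32K^2\rceil$ independent samples $h_j(w_{s-1})$ with $j\sim\mathcal D(0,t_s)$.
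- For all other $s$, we obtain $v_s$ by adding to $v_{s-1}$ the mean of $b$ independent copies of
$$Y_s=h_j(w_{s-1})-h_j(w_{s-2})+\frac{t_s-t_{s-1}}{t_s}\big(h_{j'}(w_{s-1})-h_j(w_{s-1})\big),\tag{4}$$
where $j\sim\mathcal D(0,t_{s-1})$ and $j'\sim\mathcal D(t_{s-1},t_s)$.

The first difference in (4) accounts for the motion of the snapshot, and the second for the new data. The update ends with

$$w_s=\mathrm{VREG}\big(t_s,w_{s-1},v_s,1,\lceil(300\kappa)^2\rceil\big).$$

**Restart mode.** Set $S=\min\{m,\bar S\}$. To obtain $w_s$, start from $w=w_{s-1}$ and apply

$$w\leftarrow\mathrm{VREG}\big(t_s,w,H_{t_s}(w),\lceil64(1+\kappa/\sqrt m)\rceil,m\big)$$

a total of $R_m=\lceil\log(4\rho^2)/\log(2+\sqrt m/\kappa)\rceil$ times.

**Sampling mode.** Set $S=\min\{m,\bar S\}$ and $T=\lceil112K^2\rceil$. From $z_1=w_{s-1}$, iterate

$$z_{k+1}=\Pi\Big(z_k-\tfrac4{k+1}h_{j_k}(z_k)\Big),\qquad j_k\sim\mathcal D(0,t_s).$$

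Return the weighted average $w_s=\sum_{k=1}^T\frac{2k}{T(T+1)}z_k$, as in Lacoste-Julien et al. (2012).

CREG stores a constant number of vectors and does not need to know $n$.

## 5 THEORETICAL ANALYSIS

Assumption 3.1 holds throughout this section, in normalized units. The first lemma shows that the square root of the gap is stable under perturbations, with no loss in $\kappa$.

**Lemma 5.1.** *If $\phi,\phi'$ are 1-SCSC and $\phi'-\phi$ is $\delta$-Lipschitz on $\mathcal Z$, then $\mathcal E_{\phi'}\le\mathcal E_\phi+\delta$. In particular, $\mathcal E_{t'}\le\mathcal E_t+2K(t'-t)/t'$ for $t\le t'$.*

The next two lemmas control the inner solvers and the recursive estimate.

**Lemma 5.2.** *(a) Let $e=v-H_t(w)$ and $\phi(x,y)=g_t(x,y)+\langle e_x,x\rangle-\langle e_y,y\rangle$. Suppose $J\sqrt T\ge64\kappa$, and either $J=1$ or $e=0$. Then the output $\tilde z$ of $\mathrm{VREG}(t,w,v,J,T)$ satisfies*

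$$\mathbb E\,\mathcal E_\phi(\tilde z)^2\le\frac{12\kappa}{J\sqrt T}\|w-z_\phi\|^2\le\frac{12\kappa}{J\sqrt T}\,\mathcal E_\phi(w)^2.$$

*(b) From any starting point, an update in sampling mode gives $\mathbb E\,\mathcal E_{t_s}(w_s)^2\le1/4$.*

The invariant maintained by CREG is

$$\|\mathcal E_{t_s}(w_s)\|_{\rm rms}\le1/2.\tag{5}$$

**Lemma 5.3.** *In tracking mode, if (5) holds at indices $0,\dots,s-1$, then $\|v_s-H_{t_s}(w_{s-1})\|_{\rm rms}\le1/4$.*

These lemmas give the accuracy guarantee and then the cost.

**Theorem 5.4.** *The outputs of CREG satisfy (G), and hence (D), at every stage.*

**Corollary 5.5.** *For all $n,\kappa,K\ge1$, the number of IFO calls made by CREG in the first $n$ stages is deterministic and is at most*

$$O\Big(\min\big\{\Phi(n,\kappa,K),\ \sqrt n\,\kappa K,\ K^3\log(1+n/K)\big\}\Big).$$

*Moreover, $\Phi(n,\kappa,K)=O(n\kappa^2+n(\kappa K)^{2/3})$. All implied constants are absolute.*

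We turn to the lower bound. Let $\Phi^-$ be the function (3) with $\log(2K/n)$ replaced by $\log(2K/\max\{n,\kappa\})$ in its first line.

**Theorem 5.6.** *Let $2\le\kappa\le K$, $K\ge10^8$ and $n\ge1$. Every algorithm that satisfies (D) under Assumption 3.1 makes $\Omega(\Phi^-(n,\kappa,K))$ IFO calls in expectation on some instance. The implied constant is absolute.*

The hard instance arranges its coordinates in $m$-ary trees whose levels alternate between $x$ and $y$. The components fall into $m$ classes, and class $\ell$ couples every vertex to its $\ell$-th child. Newly arriving linear terms repeatedly move the saddle point to a fresh tree, where it spreads over all branches. A vertex can be discovered only if its address is a subsequence of the classes queried. Reaching a constant fraction of level $k$ therefore takes $\Omega(mk)$ calls in each tree.

**Corollary 5.7.** *Let $K\ge10^8$ and $\kappa\ge2$. Under either (D) or (G), the complexity of Problem (2) is:*

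1. *$\Theta(\Phi(n,\kappa,K))$ if $K\ge\kappa^2$, or if $\kappa\le\min\{n,K\}$;*
2. *within a factor $O(\log\kappa)$ of $\Phi(n,\kappa,K)$ whenever $\kappa\le K$;*
3. *$\Theta(K^3\log n)$ if $\kappa>K$ and $n\ge K^3$.*

Fix $G$ and $L\ge2\mu$, let $\epsilon\to0$, and take $n=\lceil(\kappa K)^{2/3}\rceil$. The complexity is then of order $n^2\asymp n\epsilon^{-1/3}\asymp\epsilon^{-2/3}$. Hence no algorithm has complexity $\tilde O(n\epsilon^{-a}+\epsilon^{-1/2})$ with $a<1/3$.

## 6 EXTENSION TO THE GENERAL CONVEX-CONCAVE SETTING

We return to the original units. Let Assumption 3.1 hold with $\mu=0$, let $\mathcal Z$ have diameter at most $D$, and require $\mathbb E[\operatorname{Gap}_{g_i}(\hat z_i)]\le\epsilon$ at every stage. CREG already controls the gap, so quadratic regularization gives the following bound directly.

**Corollary 6.1.** *If $\epsilon\le\min\{LD^2,GD\}$, this accuracy is attainable with*

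$$O\left(\min\left\{n^2+\frac{n^{3/2}LD^2}{\epsilon},\ \frac{\sqrt n\,LGD^3}{\epsilon^2},\ \frac{LG^2D^4}{\epsilon^3}\log\Big(2+\frac{n\epsilon^2}{G^2D^2}\Big)\right\}\right)$$

*IFO calls.*

The first term is the known cost of solving each stage separately. The minimum of the three is optimal.

**Theorem 6.2.** *Fix $L,G,D>0$. For all sufficiently small $\epsilon$ and all $n\ge1$, the complexity of the convex-concave problem is*

$$\Theta\left(\min\left\{\frac{n^{3/2}}\epsilon,\ \frac{\sqrt n}{\epsilon^2},\ \frac{\log(2+n\epsilon^2)}{\epsilon^3}\right\}\right).$$

*The implied constants and the threshold on $\epsilon$ depend only on $L,G,D$.*

## 7 CONCLUSION

For SCSC components with $\kappa\ge2$ and sufficiently small $\epsilon$, the complexity of continual finite-sum minimax optimization is given by (3) for every stream length. For convex-concave components, we determined the optimal dependence on $n$ and $\epsilon$.

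Our bounds do not match in general at the low accuracies $\epsilon>\mu G^2/L^2$, where $\kappa>K$. A factor of at most $O(\log\kappa)$ also remains when $n<\kappa\le K<\kappa^2$. The lower bounds use very high dimension, so faster methods may exist in fixed dimension. We have not optimized numerical constants or run experiments.

# APPENDIX

Appendix A collects standard inequalities. Appendices B and C prove the upper and lower bounds for SCSC components. Appendix D proves the results of Section 6.

## A ESTABLISHED RESULTS

For every point $a$ and every $u\in\mathcal Z$,

$$\langle a-\Pi a,\ u-\Pi a\rangle\le0.\tag{6}$$

Let $\phi$ be 1-SCSC with operator $F$. For $z,u\in\mathcal Z$, put $\Gamma_z(u)=\phi(x,u_y)-\phi(u_x,y)$, so that $\operatorname{Gap}_\phi(z)=\max_u\Gamma_z(u)$. This function is convex in $z$ and 1-strongly concave in $u$. Strong convexity, strong concavity and the optimality of $z_\phi$ give

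$$\Gamma_z(u)\le\langle F(z),z-u\rangle-\tfrac12\|z-u\|^2,\qquad\Gamma_z(z_\phi)\ge\tfrac12\|z-z_\phi\|^2.\tag{7}$$

Consequently,

$$\langle F(z),z-z_\phi\rangle\ge\|z-z_\phi\|^2,\tag{8}$$

$$\|z-z_\phi\|\le\mathcal E_\phi(z)\le\|F(z)\|.\tag{9}$$

## B CONVERGENCE ANALYSIS OF CREG FOR THE SCSC CASE

### B.1 SUPPORTING LEMMA

**Lemma B.1.** *Let $\phi$ be 1-SCSC with operator $F$. Let $z_k\in\mathcal Z$ be determined before step $k$, and let $d_k$ be a bounded random vector drawn at step $k$ with conditional mean $F(z_k)$. Let $a_k\ge0$ be finitely many fixed weights with sum one. Suppose that, for a constant $R$, almost surely and for all $u\in\mathcal Z$,*

$$\sum_ka_k\langle d_k,z_k-u\rangle\le R+\frac14\sum_ka_k\|z_k-u\|^2+\frac1{16}\|u-z_\phi\|^2.$$

*Then $\tilde z=\sum_ka_kz_k$ satisfies*

$$\mathbb E\operatorname{Gap}_\phi(\tilde z)\le\frac43R+4\sum_ka_k^2\,\mathbb E\|d_k-F(z_k)\|^2.$$

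*Proof.* Let $U=\mathbb E\sum_ka_k\|z_k-z_\phi\|^2$. Taking $u=z_\phi$ and using (8) gives $U\le R+U/4$, so $U\le4R/3$.

Put $\delta_k=F(z_k)-d_k$ and $\bar\delta=\sum_ka_k\delta_k$. Young's inequality gives $\langle\bar\delta,z_\phi-u\rangle\le4\|\bar\delta\|^2+\frac1{16}\|u-z_\phi\|^2$. By convexity, (7) and the hypothesis,

$$\Gamma_{\tilde z}(u)\le R-\frac14\sum_ka_k\|z_k-u\|^2+\frac18\|u-z_\phi\|^2+4\|\bar\delta\|^2+\sum_ka_k\langle\delta_k,z_k-z_\phi\rangle.$$

The two terms containing $u$ add up to at most $\frac14\sum_ka_k\|z_k-z_\phi\|^2$. Maximize over $u$ and take expectations. The $\delta_k$ are martingale differences, so the last sum has mean zero and $\mathbb E\|\bar\delta\|^2=\sum_ka_k^2\mathbb E\|\delta_k\|^2$. Finally, $R+U/4\le4R/3$. ∎

### B.2 PROOF OF LEMMA 5.1

Fix $z$, let $E=\mathcal E_\phi(z)$, and let $\bar u$ maximize the function $\Gamma_z$ associated with $\phi$. Strong concavity gives

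$$\Gamma_z(u)\le\tfrac12E^2-\tfrac12\|u-\bar u\|^2.$$

Since $\Gamma_z(z)=0$, it follows that $\|z-\bar u\|\le E$.

The points $(x,u_y)$ and $(u_x,y)$ are at distance $\|u-z\|$. Passing from $\phi$ to $\phi'$ therefore increases $\Gamma_z(u)$ by at most $\delta(\|u-\bar u\|+E)$. Hence

$$\operatorname{Gap}_{\phi'}(z)\le\max_{r\ge0}\Big\{\tfrac12E^2-\tfrac12r^2+\delta(r+E)\Big\}=\tfrac12(E+\delta)^2.$$

For the second claim, observe that

$$g_{t'}-g_t=\frac{t'-t}{t'}\big(\mathbb E_{j\sim\mathcal D(t,t')}f_j-g_t\big),\tag{10}$$

and that the function in parentheses is $2K$-Lipschitz. ∎

### B.3 PROOF OF LEMMA 5.2

**(a)** The operator of $\phi$ is $F=H_t+e$. Under either hypothesis, $v=F(w)$ in every pass. Consider a step from $z$ to $z^+$, and put $\xi=h_j(z')-h_j(w)$ and $d=v+\xi$. Then $d$ has conditional mean $F(z')$.

Apply (6) to $z^+$ with comparator $u$, and to $z'$ with comparator $z^+$. Adding the two inequalities gives

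$$2\gamma\langle d,z'-u\rangle-2\gamma\langle\xi,z'-z^+\rangle\le2\langle\bar z-z^+,z^+-u\rangle+2\langle\bar z-z',z'-z^+\rangle.$$

The right side is affine in $\bar z$. With any point $a$ in place of $\bar z$, it equals

$$\|a-u\|^2-\|a-z'\|^2-\|z^+-u\|^2-\|z'-z^+\|^2.$$

Average this identity over $a=z$ and $a=w$, with weights $1-1/T$ and $1/T$. We also have

$$2\gamma\langle\xi,z'-z^+\rangle\le\gamma^2\|\xi\|^2+\|z'-z^+\|^2,\qquad\tfrac1T\|w-z'\|^2\ge4\gamma^2\|\xi\|^2.$$

Therefore, for all $u\in\mathcal Z$,

$$2\gamma\langle d,z'-u\rangle+3\gamma^2\|\xi\|^2\le(1-\tfrac1T)\|z-u\|^2+\tfrac1T\|w-u\|^2-\|z^+-u\|^2.$$

By Jensen's inequality for the new snapshot, the sum of the right side over a pass is at most the decrease of $\|z-u\|^2+\|w-u\|^2$ in that pass. From now on $w$ denotes the input snapshot. Summing over all $JT$ steps gives

$$2\gamma\sum_k\langle d_k,z_k'-u\rangle+3\gamma^2\sum_k\|\xi_k\|^2\le2\|w-u\|^2.\tag{11}$$

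Let $r=\|w-z_\phi\|^2$ and $\eta=1/(\gamma JT)=2\kappa/(J\sqrt T)\le1/32$. By (11),

$$\frac1{JT}\sum_k\langle d_k,z'_k-u\rangle\le\eta\|w-u\|^2\le2\eta r+\tfrac1{16}\|u-z_\phi\|^2.$$

So Lemma B.1 applies with uniform weights and $R=2\eta r$.

Taking $u=z_\phi$ in (11) and using (8) gives $\sum_k\mathbb E\|\xi_k\|^2\le2r/(3\gamma^2)$. Since $\mathbb E\|d_k-F(z_k')\|^2\le\mathbb E\|\xi_k\|^2$, we obtain

$$\mathbb E\operatorname{Gap}_\phi(\tilde z)\le\tfrac83\eta r+\tfrac83\eta^2r\le3\eta r.$$

Multiplying by two proves the first inequality. The second follows from (9).

**(b)** Put $d_k=h_{j_k}(z_k)$. Nonexpansiveness of $\Pi$ gives

$$\langle d_k,z_k-u\rangle\le\tfrac{k+1}8\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big)+\tfrac{2K^2}{k+1}.$$

Subtract $\frac14\|z_k-u\|^2$ from both sides and multiply by $k$. The right side is then at most

$$\tfrac{k(k-1)}8\|z_k-u\|^2-\tfrac{k(k+1)}8\|z_{k+1}-u\|^2+2K^2.$$

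The distance terms telescope. Thus Lemma B.1 applies with $a_k=2k/(T(T+1))$ and $R=4K^2/T$. We have $\sum_ka_k^2\le2/T$, and each variance is at most $K^2$. The expected gap is therefore at most $14K^2/T\le1/8$. ∎

### B.4 PROOF OF LEMMA 5.3

For $1\le r\le s-1$, Lemma 5.1 and (5) give $\|\mathcal E_{t_r}(w_{r-1})\|_{\rm rms}\le1/2+2K/\bar S\le1$. Comparing $w_r$ and $w_{r-1}$ with the saddle point of $g_{t_r}$ through (9), we get

$$\|w_r-w_{r-1}\|_{\rm rms}\le3/2.$$

It follows from (4) that $\|Y_r\|_{\rm rms}\le\frac32\kappa+\frac12\le2\kappa$ for $2\le r\le s$.

Let $e_r=v_r-H_{t_r}(w_{r-1})$. At a refresh, $\mathbb E\|e_r\|^2\le1/32$. At any other index, (10) shows that the conditional mean of $Y_r$, given all earlier updates, is

$$H_{t_r}(w_{r-1})-H_{t_{r-1}}(w_{r-2}).$$

Thus $e_r-e_{r-1}$ is conditionally centered, and $\mathbb E\|e_r\|^2\le\mathbb E\|e_{r-1}\|^2+4\kappa^2/b$. Fewer than $\tau$ such updates follow each refresh. Therefore

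$$\mathbb E\|e_s\|^2\le\frac1{32}+\frac{4\kappa^2\tau}b\le\frac1{16}.\qquad∎$$

### B.5 PROOF OF THEOREM 5.4

We prove (5) by induction over all updates. In sampling mode it is Lemma 5.2(b).

In restart mode, Lemma 5.1 gives

$$\|\mathcal E_{t_s}(w_{s-1})\|_{\rm rms}\le\tfrac12+2K/S\le\rho.$$

For the initial update, (9) gives the bound $K\le\rho$ instead. Each call of VREG has $J\sqrt T\ge64(\kappa+\sqrt m)$. By Lemma 5.2(a), it multiplies $\mathbb E\,\mathcal E_{t_s}^2$ by at most

$$\frac{3}{16(1+\sqrt m/\kappa)}\le\frac1{2+\sqrt m/\kappa}.$$

After $R_m$ calls, (5) holds.

In tracking mode, let $\phi$ be the function in Lemma 5.2(a) with $e=e_s$. The difference $\phi-g_{t_s}$ is $\|e_s\|$-Lipschitz. Lemmas 5.1 and 5.3 give $\|\mathcal E_\phi(w_{s-1})\|_{\rm rms}\le1+\frac14$. Apply Lemma 5.2(a) conditionally on the history up to the call of VREG. Its factor is at most $12/300=1/25$, so

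$$\|\mathcal E_\phi(w_s)\|_{\rm rms}\le\tfrac15\cdot\tfrac54=\tfrac14.$$

Passing back to $g_{t_s}$ adds at most $\|e_s\|_{\rm rms}\le1/4$. This proves (5). Since $t_S=2m$, the invariant carries over to the next epoch.

Now consider an output $\hat z_i=w_s$. If $S=m$, then $t_s=i$. Otherwise $S=\bar S$ and $i-t_s<m/\bar S$, so Lemma 5.1 adds at most $1/2$ to (5). In both cases $\|\mathcal E_i(\hat z_i)\|_{\rm rms}\le1$. ∎

### B.6 PROOF OF COROLLARY 5.5

A tracking epoch has $O(K)$ updates of cost $O(b+\kappa^2)=O(\kappa\sqrt N)$. It also has $\lceil\bar S/\tau\rceil$ refreshes of cost $O(N)$. Since $N\le K\sqrt N$, the costs of a full epoch in the three modes are

$$\begin{aligned}\text{tracking:}&\quad O(\kappa K\sqrt N),\\ \text{restart:}&\quad O\big(\min\{m,K\}(m+\kappa\sqrt m)R_m\big),\\ \text{sampling:}&\quad O(\min\{m,K\}K^2).\end{aligned}$$

Let $C_m$ be the cost of the chosen mode. The initial update obeys all the bounds below with $m=1$.

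**Bounds for all $n$.** We claim that $C_m=O(\kappa K\sqrt N)$. There are three cases.

- If $\kappa^2\le N$, tracking gives the claim.
- If $\kappa^2>N=K^2$, sampling costs $O(K^3)=O(\kappa K\sqrt N)$.
- If $\kappa^2>N=m$, restart gives the claim, because $R_m=O(\rho)$ and $\min\{m,K\}\rho\le3K$.

Summing over powers of two $m\le n$ gives $O(\sqrt n\,\kappa K)$. When $n>K^2$, it gives $O(\kappa K^2\log(2n/K^2))$. Summing the sampling costs instead gives $O(K^3\log(1+n/K))$.

**The range $n\le n_0$.** For $m\le n$ we have $\sqrt m/\kappa\le K/m$ and $\rho\le3K/m$. In particular, the ratio inside the ceiling in $R_m$ is at least one. Since $(1+1/r)/\log(2+r)\asymp1/\log(1+r)$ for $r>0$, restart gives

$$C_m=O\left(\frac{m^2\log(2K/m)}{\log(1+\sqrt m/\kappa)}\right).$$

The factor $m/\log(1+\sqrt m/\kappa)$ increases with $m$. The sum of $m\log(2K/m)$ over powers of two $m\le n$ is $O(n\log(2K/n))$. The total is therefore $O(\Phi)$.

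**Comparison with CSVRE.** Let $A=\kappa^2+(\kappa K)^{2/3}$. If $n>n_0$, then $\Phi/n=O(\kappa K/\sqrt{n_0})=O(A)$, because $n_0=K$ implies $K\le\kappa^2$.

If $n\le n_0$, put $r=\sqrt n/\kappa$. Then $n\le A$ and

$$2K/n\le2r(A/n)^{3/2}\le(1+r)^2(A/n)^{3/2}.$$

Using $1/\log(1+r)\le1+1/r$, we obtain

$$\Phi/n\le2n+\tfrac32(n+\kappa\sqrt n)\log(A/n)\le2n+3\sqrt{An}\log(A/n)=O(A).\qquad∎$$

## C ANALYSIS OF THE LOWER BOUND

All our lower bounds follow from one statement, given in normalized units.

**Proposition C.1.** *Let $\kappa\ge2$ and $0<c\le\kappa/10$, and let $1\le m\le n$ and $k\ge1$ be integers. Put $\Lambda=(1+\sqrt m/c)^k$ and suppose that*

$$720(1+c)\Lambda\le K.\tag{12}$$

*Consider the instances of Assumption 3.1 in which $\mathcal X$ and $\mathcal Y$ are Euclidean balls of radius $60\Lambda$. Every algorithm that satisfies (D) on these instances has, on one of them, expected cost*

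$$\Omega\Big(mk\,\min\{m,K/\Lambda\}\,\log\frac{n+1}m\Big).$$

### C.1 SUPPORTING LEMMA

The following lemma switches off a bilinear term near the origin while adding almost no curvature in either variable separately.

**Lemma C.2.** *For every $\sigma>0$ and $\eta\in(0,1/2]$, there are $\theta\in(0,\sigma)$ and a smooth function $\varphi:\mathbb R^2\to\mathbb R$ with the following properties.*

1. *$\varphi$ vanishes on the disc of radius $\theta$ about the origin.*
2. *$\nabla^2\varphi=\psi\begin{pmatrix}0&1\\1&0\end{pmatrix}+E$, where $0\le\psi\le1$ and $\|E\|\le\eta$ everywhere.*
3. *$\|\nabla\varphi(a,b)-(b,a)\|\le2\sigma$ everywhere.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\nu\in(0,1]$ and $r=\sqrt{a^2+b^2}$, let

$$\psi=\chi\big(\nu\log(r/\sigma)\big),\qquad\varphi=ab\,\psi,$$

with $\psi(0,0)=0$. Property 1 holds with $\theta=\sigma e^{-1/\nu}$.

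For an absolute constant $C$, we have $\|\nabla\psi\|\le C\nu/r$ and $\|\nabla^2\psi\|\le C\nu/r^2$. The product rule gives Property 2 with $\|E\|\le3C\nu$. We choose $\nu$ so that $3C\nu\le\eta$.

The function $\varphi-ab$ vanishes for $r\ge\sigma$. Its gradient is zero at the origin, and its Hessian has norm at most $3/2$. This gives Property 3. ∎

### C.2 THE HARD INSTANCE

**Phases.** Put $\Delta=30\Lambda$ and $\alpha=4\Delta/K$. Define

$$i_0=0,\qquad i_1=m,\qquad i_{s+1}=\lceil(1+\alpha)i_s\rceil\quad(s\ge1).$$

Let $P\ge1$ be the last index with $i_P\le n$. Phase $s\in[P]$ consists of the stages in $(i_{s-1},i_s]$. Since $n+1\le i_{P+1}\le m(1+\alpha+1/m)^P$,

$$P\ge\frac{\log((n+1)/m)}{\alpha+1/m}=\Omega\Big(\min\{m,K/\Lambda\}\log\frac{n+1}m\Big).\tag{13}$$

**Trees.** A depth $M$, a width $\sigma$ and a dimension $d$ will be chosen below, in this order. Let $V$ consist of the pairs $(s,\omega)$, where $s\in[P]$ and $\omega$ is a word over $[m]$ of length $|\omega|\le M$. The root of tree $s$ is $(s,\emptyset)$, and the children of $(s,\omega)$ are the vertices $(s,\omega\ell)$ with $\ell\in[m]$.

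Draw a uniformly random orthonormal family $(u_v)_{v\in V}$ in $\mathbb R^d$. Define the coordinates

$$\zeta_{s,\omega}(z)=\begin{cases}\langle u_{s,\omega},x\rangle,&|\omega|\text{ even},\\ \langle u_{s,\omega},y\rangle,&|\omega|\text{ odd}.\end{cases}$$

Let $\mathcal X=\mathcal Y$ be the ball of radius $2\Delta$ about the origin of $\mathbb R^d$.

**Components.** Take $\varphi$ and $\theta$ from Lemma C.2 with $\eta=\min\{1/2,1/(10c)\}$. Let $\beta=\min\{1,\sqrt m/c\}^{1/2}$. Put $c_\emptyset=\beta c$, and $c_\omega=c$ for nonempty $\omega$. For each $\ell\in[m]$, define

$$B_\ell(z)=\sum_{s=1}^P\sum_{|\omega|<M}(-1)^{|\omega|}c_\omega\,\varphi\big(\zeta_{s,\omega}(z),\zeta_{s,\omega\ell}(z)\big).$$

The *class* of $j$ is the number $\ell(j)\in[m]$ congruent to $j$ modulo $m$. For $j$ in phase $s$, put

$$b_j=\Delta\,\frac{i_su_{s,\emptyset}-i_{s-1}u_{s-1,\emptyset}}{i_s-i_{s-1}},$$

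with $u_{0,\emptyset}=0$. For $j>i_P$, put $b_j=0$. The components are

$$f_j(x,y)=\frac54\Big(\frac12\|x\|^2-\frac12\|y\|^2+B_{\ell(j)}(x,y)-\langle b_j,x\rangle\Big).$$

**Lemma C.3.** *These components satisfy Assumption 3.1 with $\mu=1$, $L=\kappa$ and $G=K$.*

*Proof.* Each vertex occurs in at most two terms of $B_\ell$, once as a parent and once as a child. Hence $\|\nabla^2B_\ell\|\le2c\cdot\frac32=3c$. The smoothness constant of $f_j$ is thus at most

$$\tfrac54(1+3c)\le\tfrac58\kappa+\tfrac38\kappa=\kappa.$$

Every term of $B_\ell$ involves one $x$-coordinate and one $y$-coordinate. Only the matrix $E$ of Lemma C.2 therefore contributes to $\nabla^2_{xx}B_\ell$ and $\nabla^2_{yy}B_\ell$, and these blocks have norm at most $2c\eta\le1/5$. Since $\frac54(1-\frac15)=1$, the function $f_j$ is 1-SCSC.

Finally, $i_s/(i_s-i_{s-1})\le1+1/\alpha$, so $\|b_j\|\le\sqrt2(\Delta+K/4)$. We have $\nabla B_\ell(0)=0$, and $\|z\|\le2\sqrt2\Delta$ on $\mathcal Z$. By (12),

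$$\|h_j(z)\|\le\tfrac{5\sqrt2}4\big((3+6c)\Delta+K/4\big)\le12(1+c)\Delta+K/2\le K.\qquad∎$$

### C.3 THE SADDLE POINTS

**Lemma C.4.** *The parameters $M$ and $\sigma$ can be chosen independently of $d$ and of $(u_v)$ so that $\sigma\sqrt{|V|}\le1$ and the following holds. For each $s\in[P]$, there is a point $\bar z$ with $\|\bar z-z^*_{i_s}\|\le1$ whose coordinates in tree $s$ have the form $\zeta_{s,\omega}(\bar z)=a_{|\omega|}\pi_\omega$, where*

$$\sum_{t=k}^Ma_t^2\ge72,\qquad\sum_{|\omega|=t}\pi_\omega^2=1,\qquad\pi_\omega^2\le(4/m)^{|\omega|}.$$

*Proof.* Let $p_\ell$ be the fraction of the first $i_s$ components that have class $\ell$. Since $i_s\ge m$, we have $p_\ell\le2/m$ and $1/m\le\|p\|^2\le2/m$. The vectors $b_j$ telescope, so

$$\tfrac45g_{i_s}=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\sum_\ell p_\ell B_\ell-\Delta\zeta_{s,\emptyset}.\tag{14}$$

Set $\pi_\omega=\prod_{r=1}^{|\omega|}(p_{\omega_r}/\|p\|)$. Both claims about $\pi_\omega$ follow from the bounds on $p$.

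Let $\lambda=c\|p\|$, and let $q\in(0,1)$ solve $q+\lambda q^2=\lambda$. Define

$$a_0=\frac{\Delta}{1+\beta^2\lambda q},\qquad a_t=\beta a_0q^t\quad(t\ge1).$$

Substitution shows that

$$a_0+\beta\lambda a_1=\Delta,\qquad a_1+\lambda a_2=\beta\lambda a_0,\qquad a_t+\lambda a_{t+1}=\lambda a_{t-1}\quad(t\ge2).\tag{15}$$

Since $c/\sqrt m\le\lambda\le\sqrt2c/\sqrt m$, we have

$$\beta^2\lambda\le\sqrt2,\qquad1-q^2\le\min\{1,1/\lambda\}\le\beta^2,\qquad1/q=q+1/\lambda\le1+\sqrt m/c.$$

Consequently,

$$\sum_{t\ge k}a_t^2=\frac{\beta^2a_0^2q^{2k}}{1-q^2}\ge\frac{\Delta^2}{(1+\sqrt2)^2\Lambda^2}>150.$$

There are finitely many phases. We can therefore choose $M\ge\max\{k,2\}$ such that $\sum_{t=k}^Ma_t^2\ge72$ and $\lambda a_{M+1}\le2/5$ in every phase. We then choose $\sigma$ so that $2c\sigma|V|\le2/5$ and $\sigma\sqrt{|V|}\le1$.

Let $\bar z$ have the stated coordinates in tree $s$ and no component in any orthogonal direction. Suppose first that $\varphi(a,b)$ is replaced by $ab$ in (14). At a vertex $\omega=\omega'\ell$ of tree $s$ with length $0<t<M$, the operator of (14) at $\bar z$ then has coordinate

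$$\zeta_{s,\omega}+c_\omega\sum_{\ell'}p_{\ell'}\zeta_{s,\omega\ell'}-c_{\omega'}p_\ell\zeta_{s,\omega'}=\pi_\omega\big(a_t+c_\omega\|p\|a_{t+1}-c_{\omega'}\|p\|a_{t-1}\big).$$

This vanishes by (15). So does the root coordinate $a_0+\beta\lambda a_1-\Delta$. At a leaf the coordinate is $-\lambda a_{M+1}\pi_\omega$, and all directions outside tree $s$ contribute zero. The operator therefore has norm $\lambda a_{M+1}\le2/5$.

By Property 3 of Lemma C.2, restoring $\varphi$ changes the operator by at most $2c\sigma|V|\le2/5$. Thus $\|H_{i_s}(\bar z)\|\le\frac54\cdot\frac45=1$.

The operator $H_{i_s}$ is Lipschitz and 1-strongly monotone on the whole space. Its unique zero has norm at most $\|H_{i_s}(0)\|=\frac54\Delta$. That zero is therefore feasible and equals $z_{i_s}^*$. Strong monotonicity gives $\|\bar z-z^*_{i_s}\|\le1$. ∎

### C.4 PROOF OF PROPOSITION C.1

Run the algorithm on the random instance. Let $Q$ be its total number of calls and $Q_s$ the number made in phase $s$. Put $T_0=mk/(8e)$.

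**Step 1: exposed vertices.** We maintain a set $\mathcal K\subseteq V$, initially empty. At the start of phase $s$, add the root of tree $s$. After a call to a component of class $\ell$, add the $\ell$-th child of every non-leaf vertex that was in $\mathcal K$ before the call. The set $\mathcal K$ is always closed under taking parents.

Call a query point or output *blind* if $|\zeta_v|<\theta/2$ for every $v\notin\mathcal K$ at the time it is chosen.

Consider a *masked run* with the same random seed. Before answering a call, its oracle deletes from $B_\ell$ every term whose parent vertex is outside $\mathcal K$. Stop this run just before call number $\lfloor PT_0\rfloor+1$, if there is one. Each answer depends only on the vectors $u_v$ with $v$ in the updated set $\mathcal K$. This includes the linear term, which involves only roots of phases that have begun.

In the masked run, the next point and the next vertices to be exposed are thus determined by the seed and the vectors already exposed. By induction, conditionally on this information, the remaining vectors form a uniformly random orthonormal family in the orthogonal complement of the exposed ones. For each chosen point and each $v\notin\mathcal K$, the conditional second moment of $\zeta_v$ is therefore at most $4\Delta^2/(d-|V|)$.

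The masked run chooses at most $PT_0+n$ points. Let $\mathcal G$ be the event that all of them are blind. Markov's inequality and a union bound give

$$\Pr(\mathcal G^c)\le\frac{16\Delta^2|V|(PT_0+n)}{\theta^2(d-|V|)}.$$

We choose $d$ so that this is at most $1/16$.

Both vertices of a deleted term lie outside $\mathcal K$. By Property 1 of Lemma C.2, such a term vanishes in a neighborhood of any blind point. On $\mathcal G$, induction over the calls now shows that the true run agrees with the masked run until the latter stops. On $\mathcal G\cap\{Q\le PT_0\}$, every output of the true run is blind.

**Step 2: counting subsequences.** Tree $s$ has no exposed vertex before phase $s$. At the end of that phase, each exposed word in tree $s$ is a subsequence of the $Q_s$ classes queried during the phase. There are at most $\binom{Q_s}t$ such words of length $t$. If $Q_s\le T_0$ and $k\le t\le M$, Lemma C.4 gives

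$$\sum_{|\omega|=t,\ (s,\omega)\in\mathcal K}\pi_\omega^2\le\binom{Q_s}t\Big(\frac4m\Big)^t\le\Big(\frac{4eQ_s}{mt}\Big)^t\le\frac12.$$

The unexposed coordinates of $\bar z$ then have norm at least $\sqrt{72/2}=6$. Those of a blind output have norm at most $\sigma\sqrt{|V|}\le1$. Therefore, on $\mathcal G\cap\{Q\le PT_0\}\cap\{Q_s\le T_0\}$,

$$\|\hat z_{i_s}-z^*_{i_s}\|\ge6-1-1=4.$$

**Step 3: expected cost.** By (D), an error of at least $4$ has probability at most $1/16$. Hence, for every $s\in[P]$,

$$\frac78\le\Pr(Q_s>T_0)+\Pr(Q>PT_0)\le\frac{\mathbb EQ_s}{T_0}+\frac{\mathbb EQ}{PT_0}.$$

Averaging over $s$ gives $\mathbb EQ\ge\frac7{16}PT_0$. Some fixed family $(u_v)$ has at least this expected cost. Combining this with (13) proves the proposition. ∎

### C.5 PROOF OF THEOREM 5.6

Let $a=10^{-4}$ and $N=\min\{n,K^2\}$. Choose

$$c=a\kappa,\qquad m=\min\{\lceil n/2\rceil,\lfloor a^4K^2\rfloor\},\qquad r=\sqrt m/c.$$

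Then $m\ge1$, $m\asymp N$ and $(n+1)/m\ge\max\{2,n/K^2\}$. Put

$$W=\min\Big\{\frac Km,\frac K{720(1+c)}\Big\},\qquad\bar\Lambda=\max\{2,1+r,W\},\qquad k=\Big\lfloor\frac{\log\bar\Lambda}{\log(1+r)}\Big\rfloor\ge1.$$

We have $\Lambda\le\bar\Lambda$, so it suffices to check (12) for the three numbers defining $\bar\Lambda$.

- For $W$, it holds by definition.
- For $2$, we have $1440(1+c)\le1440+0.144K\le K$.
- For $1+r$, we have $(1+c)(1+r)\le c+3\sqrt m/a\le4aK\le K/720$.

Also $K/\Lambda\ge\min\{K/2,K/(1+r),m\}$. Proposition C.1 therefore gives the lower bound

$$\Omega\left(m\,\frac{\log\bar\Lambda}{\log(1+r)}\,\min\Big\{m,\frac K{1+r}\Big\}\,\log\Big(2+\frac n{K^2}\Big)\right).\tag{16}$$

Here $K/(1+r)\asymp\min\{K,\kappa K/\sqrt N\}$. The latter quantity is at least $N$ when $n\le n_0$, and at most $N$ when $n>n_0$.

If $n\le n_0$, the minimum in (16) is of order $n$. Moreover, $\log(1+r)=O(\log(1+\sqrt n/\kappa))$ and $W\ge K/(720\max\{n,\kappa\})$. Since $\bar\Lambda\ge\max\{2,W\}$,

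$$\log\bar\Lambda=\Omega\big(\log(2K/\max\{n,\kappa\})\big).$$

This gives the first line of $\Phi^-$.

If $n>n_0$, the minimum in (16) is of order $K/(1+r)$. In addition,

$$\frac{\log\bar\Lambda}{\log(1+r)}\ge\max\Big\{1,\frac{\log2}r\Big\}=\Omega\Big(\frac{1+r}r\Big).$$

Since $mK/r\asymp\kappa K\sqrt N$, the bound (16) is $\Omega(\kappa K\sqrt N\log(2+n/K^2))$. This gives the other two lines. ∎

### C.6 PROOF OF COROLLARY 5.7

Suppose $\kappa\le K$. The functions $\Phi$ and $\Phi^-$ differ only when $n<\kappa$, and then

$$\frac{\Phi}{\Phi^-}\le\frac{\log(2K)}{\log(2K/\kappa)}.$$

This ratio is at most $2$ if $K\ge\kappa^2$, and it is always $O(\log\kappa)$. Corollary 5.5 and Theorem 5.6 give the first two claims.

If $\kappa>K$, the problem class contains the class with condition number $K$. For $n\ge K^3$, Theorem 5.6 then gives $\Omega(K^3\log(2n/K^2))=\Omega(K^3\log n)$. Corollary 5.5 matches this bound. ∎

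## D ANALYSIS OF THE GENERAL CONVEX-CONCAVE SETTING

### D.1 PROOF OF COROLLARY 6.1

Fix $(x_0,y_0)\in\mathcal Z$, let $\mu=\epsilon/D^2$, and add

$$\tfrac\mu2\|x-x_0\|^2-\tfrac\mu2\|y-y_0\|^2$$

to every component. This changes each duality gap by at most $\mu D^2/2=\epsilon/2$. It therefore suffices to achieve (G) for the regularized stream, whose parameters are

$$\kappa=1+LD^2/\epsilon,\qquad K=1+GD/\epsilon.$$

Theorem 5.4 and Corollary 5.5 give the second and third bounds.

For the first bound, note that the normalized domain has diameter at most one. At stage $i$, make one call of VREG from any point, with the exact operator value, $T=i$ and $J=\lceil64(1+\kappa/\sqrt i)\rceil$. By Lemma 5.2(a), this achieves (G) at cost $O(i+\kappa\sqrt i)$. Summing over $i$ completes the proof. ∎

### D.2 PROOF OF THEOREM 6.2

The upper bound follows from Corollary 6.1. Its first term is needed only for $n\le1/\epsilon$, where $n^2\le n^{3/2}/\epsilon$.

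For the lower bound, put $\epsilon'=2\epsilon$ and $\mu=340^2\epsilon'/D^2$. On $\mu$-SCSC instances, an expected gap of at most $\epsilon$ implies (D) with accuracy $\epsilon'$. The corresponding parameters $\kappa=L/\mu$ and $K=G/\sqrt{\mu\epsilon'}$ are both of order $1/\epsilon$. For small $\epsilon$, we may choose

$$c=10^{-4}\min\{\kappa,K\}\ge1,\qquad m=\min\{\lceil n/2\rceil,\lfloor c^2\rfloor\},\qquad k=\Big\lfloor\frac{\log2}{\log(1+\sqrt m/c)}\Big\rfloor.$$

Then $k\ge1$, $k=\Omega(c/\sqrt m)$ and $\Lambda\le2$. Condition (12) holds because $720(1+c)\Lambda\le2880c\le K$.

The domain in Proposition C.1 has normalized diameter at most $240\sqrt2<340$. In the original units, its diameter is at most $340\sqrt{\epsilon'/\mu}=D$. The hard instances therefore belong to the convex-concave class, and the proposition gives

$$\Omega\Big(\frac{\sqrt m}\epsilon\,\min\Big\{m,\frac1\epsilon\Big\}\log\frac{n+1}m\Big),\qquad m\asymp\min\{n,\epsilon^{-2}\}.$$

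This has order $n^{3/2}/\epsilon$ for $n\le\epsilon^{-1}$, order $\sqrt n/\epsilon^2$ for $\epsilon^{-1}\le n\le\epsilon^{-2}$, and order $\epsilon^{-3}\log(2+n\epsilon^2)$ for $n\ge\epsilon^{-2}$. ∎
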